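# Policy Iterations in Continuous Time and Space — A Sharp Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) solves a reinforcement learning (RL) problem by alternating policy evaluation and greedy improvement. For environments governed by ordinary differential equations (ODEs), Lee and Sutton proved that PI converges to a solution of the Hamilton-Jacobi-Bellman equation (HJBE) if the value gradients converge locally uniformly, and they left the relaxation of this assumption open. In this paper, we replace it by a condition on the closed-loop systems alone. For Lipschitz data and bounded policies with local Lipschitz constants $L_i$, it suffices that $\sum_i 1/(1+L_i)=\infty$. The limit is then a viscosity solution of the HJBE and, under a standard boundary condition, the optimal value function, which need not be differentiable. This threshold is exact: for every sequence with $\sum_i1/L_i<\infty$, we construct a scalar problem in which the policies are eventually $L_i$-Lipschitz and PI stalls. We also give a criterion based on bounded gradients, a one-sided criterion based on the closed-loop divergence, and global rates of convergence. The algorithm is not modified, and the initial policy need not be close to optimal.

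## 1 Introduction

PI (Howard, 1960) computes the value function (VF) of the current policy and then switches to a policy that is greedy for that VF. In a discounted Markov decision process, one such step gains at least as much as one step of value iteration, so PI converges globally (Puterman, 1994, §6.4).

In continuous time and space (CTS), the greedy step looks only infinitesimally far ahead, and this argument is lost. The VFs $v_i$ still increase to a limit, but the policies depend on $\nabla v_i$, which monotone convergence does not control. This difficulty runs through the classical literature (Leake and Liu, 1967; Saridis and Lee, 1979; Beard et al., 1997; Abu-Khalaf and Lewis, 2005). Two later results make the required hypothesis explicit.

1. Lee and Sutton (2021, Theorem 4.9) treat a general RL framework, discounted or not. They assume that $\nabla v_i$ converges locally uniformly, that the policies converge pointwise, and that the argmax has a closed graph. They conclude that the limit is a $\mathrm C^1$ solution of the HJBE. Their Remark 5.2 poses the problem of relaxing the first assumption.
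2. Kundu and Kunisch (2020, Proposition 2) treat constrained input-affine regulation. They assume that the gradients are equicontinuous and the limit is $\mathrm C^1$.

Both hypotheses impose one modulus of continuity on all the gradients, and both exclude nonsmooth limits. We determine how fast regularity may deteriorate along the iteration before convergence to the optimum is lost.

### 1.1 Main Contributions

We work with exact PI in the framework of Lee and Sutton.

1. The limit solves the HJBE wherever the continuity scales of the closed-loop systems are not summable. The same holds wherever the gradients are bounded and one subsequence of closed-loop dynamics converges almost everywhere (Theorem 4.2). Optimality follows without any uniqueness assumption on the HJBE (Theorem 4.5).
2. For optimality almost everywhere, a one-sided integral bound on the divergence of the closed-loop dynamics is enough (Theorem 4.6).
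3. Under Lipschitz bounds, each PI step dominates an implicit step of value iteration with a known step length. This gives global rates (Theorem 4.7 and §5.2).
4. The non-summability condition cannot be weakened, and pointwise convergence of the gradients and policies does not suffice (Theorem 6.1).

Like the earlier hypotheses, ours concern the iterates. Theorem 6.1 shows that smoothness of the data cannot take their place.

### 1.2 Organizations

The RL problem is set up in §2 and PI in §3. We state the convergence theory in §4, specialize it in §5, and test its sharpness in §6. Conclusions are in §7. Related works are discussed in §A, and all proofs are in §B.

### 1.3 Notations and Terminologies

$\|\cdot\|$ is the Euclidean norm or the induced matrix norm. Gradients are row vectors, balls are closed with positive radius, and $a^+\doteq\max\{a,0\}$. "A.e." refers to Lebesgue measure. For a set $\Omega$, $\Omega^+$ is the union of the unit balls centered in $\Omega$. We write $\|g\|_{\mathrm{Lip}(\Omega)}$ for the larger of $\sup_\Omega\|g\|$ and the Lipschitz constant of $g$ on $\Omega$.

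## 2 Preliminaries

### 2.1 RL Problem in Continuous Time and Space

Let $\mathcal X=\mathbb R^l$ and $\mathcal U\subseteq\mathbb R^m$, and let $f:\mathcal X\times\mathcal U\to\mathcal X$ and $r:\mathcal X\times\mathcal U\to\mathbb R$ be continuous. Fix $\gamma\in(0,1]$ and put $\alpha\doteq-\ln\gamma$. A *trajectory* consists of a continuous action $t\mapsto U_t\in\mathcal U$ and a solution of
$$\dot X_t=f(X_t,U_t),\qquad t\ge0. \tag{1}$$

**Assumption.** *For each initial state and continuous action, (1) has a unique maximal solution, and it is defined for all $t\ge0$. Moreover, $r\le r_{\max}<\infty$, with $r_{\max}=0$ if $\gamma=1$.*

Write $R_t\doteq r(X_t,U_t)$ and $\mathfrak R_\eta\doteq\int_0^\eta\gamma^tR_t\,dt$. The *return* $\mathfrak R_\infty$ lies in $[-\infty,\bar v]$, where $\bar v\doteq r_{\max}/\alpha$ if $\gamma<1$ and $\bar v\doteq0$ otherwise. The *optimal VF* $v_*(x)$ is the supremum of the returns of all trajectories from $x$.

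A *policy* is a continuous map $\pi:\mathcal X\to\mathcal U$. We put $f_\pi(x)\doteq f(x,\pi(x))$ and $r_\pi(x)\doteq r(x,\pi(x))$.

### 2.2 Hamilton-Jacobi-Bellman Equation

Let $h(x,u,p)\doteq r(x,u)+p\,f(x,u)$. As in Lee and Sutton (2021), we assume the following.

**Assumption.** *There is a continuous function $u_*$ with $u_*(x,p)\in\arg\max_{u\in\mathcal U}h(x,u,p)$ for all $(x,p)$.*

Then $H(x,p)\doteq\max_uh(x,u,p)$ is continuous, and the HJBE is
$$\alpha v(x)=H(x,\nabla v(x)). \tag{2}$$
Let $v$ be locally bounded and lower semicontinuous, with upper semicontinuous envelope $\tilde v$. It is a *viscosity solution* of (2) in an open set (Crandall and Lions, 1983; Ishii, 1987) if, for all $x$ in that set and all $\varphi\in\mathrm C^1$,
$$\alpha v(x)\ge H(x,\nabla\varphi(x))\quad\text{whenever $v-\varphi$ has a local minimum at $x$,} \tag{3}$$
$$\alpha\tilde v(x)\le H(x,\nabla\varphi(x))\quad\text{whenever $\tilde v-\varphi$ has a local maximum at $x$.} \tag{4}$$
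A $\mathrm C^1$ viscosity solution satisfies (2) pointwise.

## 3 Policy Iterations

Starting from a policy $\pi_0$, PI repeats two steps for $i=1,2,\dots$

- **Policy Evaluation.** Find the VF $v_i$ of $\pi_{i-1}$. That is, $v_i(x)$ is the return of the trajectory from $x$ with $U_t=\pi_{i-1}(X_t)$.
- **Policy Improvement.** Choose a policy $\pi_i$ with $\pi_i(x)\in\arg\max_uh(x,u,\nabla v_i(x))$ for all $x$.

Both the differential and the integral PI of Lee and Sutton generate such sequences (their Theorem 4.1).

**Assumption.** *The run is well defined: the closed-loop trajectories exist uniquely for all $t\ge0$, and each $v_i$ is finite and $\mathrm C^1$.*

Lee and Sutton assume that every finite VF is $\mathrm C^1$. We require this only along the run, and it is in this sense that the examples in §6 meet our assumptions. Each $v_i$ then satisfies the Bellman equation
$$\alpha v_i(x)=h(x,\pi_{i-1}(x),\nabla v_i(x)). \tag{5}$$
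Define the *gain* and the *residual* by
$$w_i\doteq v_{i+1}-v_i,\qquad \varepsilon_i(x)\doteq H(x,\nabla v_i(x))-\alpha v_i(x).$$

**Lemma 3.1.** *For every $i\ge1$:*

**a.** *$(f_{\pi_i},r_{\pi_i})(x)=(f,r)\big(x,u_*(x,\nabla v_i(x))\big)$;*

**b.** *$\varepsilon_i=\alpha w_i-\nabla w_i\,f_{\pi_i}\ge0$;*

**c.** *$v_i\le v_{i+1}\le v_*\le\bar v$.*

Hence $\hat v\doteq\lim_iv_i$ exists. It is locally bounded and lower semicontinuous.

## 4 Fundamental Properties of Policy Iterations

### 4.1 Convergence towards a Solution of the HJBE

For a ball $\Omega$ and $\theta>0$, the *continuity scale* $\delta_i(\Omega,\theta)$ is the largest $\delta\in(0,1]$ such that
$$\|(f_{\pi_i},r_{\pi_i})(x)-(f_{\pi_i},r_{\pi_i})(y)\|\le\theta\quad\text{for all }x,y\in\Omega\text{ with }\|x-y\|<\delta.$$

**Definition 4.1.** A state is *regular* if it is the center of a ball $\Omega$ on which one of the following holds.

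- **(R1)** $\sum_i\delta_i(\Omega,\theta)=\infty$ for every $\theta>0$.
- **(R2)** $\sup_i\sup_\Omega\|\nabla v_i\|<\infty$, and some subsequence of $\langle f_{\pi_i}\rangle$ converges a.e. on $\Omega$.

Both conditions pass to smaller balls, so the set $\mathcal O$ of regular states is open.

**Theorem 4.2 (Convergence).** *The limit $\hat v$ is a viscosity solution of the HJBE (2) in $\mathcal O$.*

The next proposition gives two ways to check (R1).

**Proposition 4.3.** *(R1) holds on a ball $\Omega$ in each of the following cases.*

**a.** *Some subsequence of $\langle\nabla v_i\rangle$ is equicontinuous on $\Omega$.*

**b.** *The policies map $\Omega$ into one compact set $\mathcal K\subseteq\mathcal U$, the functions $f$ and $r$ are uniformly Lipschitz in $u$ on $\Omega\times\mathcal K$, and $\pi_i$ is $L_i$-Lipschitz on $\Omega$ with*
$$\sum_i\frac1{1+L_i}=\infty. \tag{6}$$

**Remark 4.4.** If $\nabla v_i$ converges locally uniformly, then case **a** gives $\mathcal O=\mathcal X$. By calculus, $\hat v\in\mathrm C^1$ and $\nabla v_i\to\nabla\hat v$. So $\hat v$ is a classical solution of (2), and any pointwise limit of the policies is greedy for it by continuity of $h$. This recovers Theorem 4.9 of Lee and Sutton. In contrast, (6) allows $L_i\asymp i\ln i$ and assumes nothing about $\nabla v_i$.

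### 4.2 Optimality of the Limit

We say that a trajectory meets the *boundary condition* if
$$\limsup_{t\to\infty}\gamma^tv_1(X_t)\ge0. \tag{7}$$
Only the VF of the initial policy appears here. Standard cases are listed in §5.1.

**Theorem 4.5 (Optimality).** *Every trajectory with $X_t\in\mathcal O$ for $0\le t\le\eta$ satisfies*
$$\hat v(X_0)\ge\mathfrak R_\eta+\gamma^\eta\hat v(X_\eta). \tag{8}$$
*Consequently:*

**a.** *If an optimal trajectory from $x$ stays in $\mathcal O$ and meets (7), then $v_i(x)\to v_*(x)$.*

**b.** *If $\mathcal O=\mathcal X$ and every trajectory with finite return meets (7), then $v_i\to v_*$ pointwise. The convergence is locally uniform if $v_*$ is continuous.*

If a null set of states may be ignored, the only derivative that needs control is the rate at which the closed loop expands volume.

**Theorem 4.6 (One-sided Criterion).** *Let $f$ be Lipschitz in $x$, uniformly on compact subsets of $\mathcal X\times\mathcal U$, and let each $f_{\pi_i}$ be locally Lipschitz. Suppose that every trajectory with finite return meets (7). Suppose also that for each ball $\Omega$ there is $q\in[1,\infty)$, with conjugate exponent $q'$, such that*
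$$\sum_iD_i^{-q}=\infty,\qquad D_i\doteq1+\|f_{\pi_i}\|_{L^{q'}(\Omega)}+\|(\operatorname{div}f_{\pi_i})^+\|_{L^{q'}(\Omega)}. \tag{9}$$
*Then $v_i\to v_*$ a.e.*

### 4.3 Rate of Convergence

Our rates rest on the inequality
$$\varepsilon_{i+1}(x)\le K_i\,w_i(x),\qquad K_i>0, \tag{10}$$
which is established in §5.2. It can be rewritten as
$$K_i(v_{i+1}-v_i)+\alpha v_{i+1}\ge H(x,\nabla v_{i+1}).$$
Thus $v_{i+1}$ is a supersolution of the implicit Euler step of value iteration that starts from $v_i$ and has length $1/K_i$.

**Theorem 4.7 (Rate).** *Consider a trajectory with finite return, and let $G_t\doteq\int_t^\infty\gamma^{\tau-t}R_\tau\,d\tau$. Suppose that $G_t-v_1(X_t)\le Me^{-\beta t}$ for all $t\ge0$, where $M,\beta\ge0$. If (10) holds along the trajectory for $i=1,\dots,n$, then*
$$\mathfrak R_\infty-v_{n+1}(X_0)\le M\prod_{i=1}^n\Big(1+\frac{\alpha+\beta}{K_i}\Big)^{-1}.$$

## 5 Case Studies

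### 5.1 Discounted RL and Nonlinear Optimal Control

**Corollary 5.1.** *Every trajectory with finite return meets (7) in each of the following cases.*

**a.** *$\gamma<1$ and $v_1$ is bounded, as happens when $r$ is bounded.*

**b.** *$\gamma=1$, $v_1(0)=0$, and $\sup\{r(x,u):\|x\|\ge\rho,\ u\in\mathcal U\}<0$ for every $\rho>0$.*

*In either case, $v_i\to v_*$ whenever all states are regular.*

### 5.2 Rates under Lipschitz Bounds

**Proposition 5.2.** *Let $\Omega\subseteq\mathcal X$ and $B,\Lambda_i>0$. Inequality (10) holds on $\Omega$ in the following cases.*

**a.** *Suppose that $p\mapsto f(x,u_*(x,p))$ is $B$-Lipschitz for $x\in\Omega$ and that $\|\nabla w_i\|_{\mathrm{Lip}(\Omega^+)}\le\Lambda_i$. Then one may take $K_i=2B\Lambda_i$.*

**b.** *Suppose that $\mathcal U=\mathbb R^m$, $f=f_{\mathsf d}(x)+F(x)u$, and $r=\mathfrak r(x)-u^{\mathsf T}\Gamma u$ with $\Gamma$ symmetric positive definite. Suppose also that $\|\Gamma^{-1}F^{\mathsf T}\|\le2B$ on $\Omega^+$ and $\|\pi_{i+1}-\pi_i\|_{\mathrm{Lip}(\Omega^+)}\le\Lambda_i$. Then*
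$$\|\pi_{i+1}-\pi_i\|^2\le4B\Lambda_iw_i\quad\text{on }\Omega, \tag{11}$$
*and one may take $K_i=4B\|\Gamma\|\Lambda_i$.*

**Corollary 5.3.** **a.** *If $\gamma<1$, $v_1$ is bounded, and (10) holds on $\mathcal X$, then*
$$\sup_{\mathcal X}(v_*-v_{n+1})\le(\bar v-\inf v_1)\prod_{i=1}^n(1+\alpha/K_i)^{-1}.$$

**b.** *Let $\gamma=1$ and $v_1(0)=0$. If (10) holds along an optimal trajectory from $x$ with $\|X_t\|=O(e^{-\beta t})$ and $\beta>0$, then*
$$v_*(x)-v_{n+1}(x)=O\Big(\prod_{i=1}^n(1+\beta/K_i)^{-1}\Big).$$

For some $c>0$, these errors are $O(e^{-cn^{1-a}})$ if $K_i=O(i^a)$ with $0\le a<1$, and $O(n^{-c})$ if $K_i=O(i)$. In particular, bounded $K_i$ give a global geometric rate.

When the $K_i$ come from Proposition 5.2b and $K_i=O(i^a)$ with $a<1$, inequality (11) and $w_i\le v_*-v_i$ make $\|\pi_{i+1}-\pi_i\|$ summable. Convergence of the policies is then a conclusion rather than an assumption.

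## 6 Examples

### 6.1 A Nonsmooth Limit

Take $\dot x=u$, $\dot y=0$, $\mathcal U=\mathbb R$, $r=-y^2x^2-u^2$, $\gamma=1$, and $\pi_0=-x$. Direct integration gives $v_i=-k_i(y)x^2$ and $\pi_i=-k_i(y)x$, where
$$k_0=1,\qquad k_{i+1}=\frac{y^2+k_i^2}{2k_i}.$$
For $i\ge1$ we have $k_i\downarrow|y|$ and $|k_{i+1}'|\le1+|k_i'|/2$. So the policies are locally bounded and locally Lipschitz, uniformly in $i$, and Theorem 4.2 applies on all of $\mathbb R^2$. The limit $-|y|x^2$ is not $\mathrm C^1$, so neither result quoted in §1 applies.

### 6.2 Sharpness of the Threshold

Fix a nondecreasing $\psi\in\mathrm C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,1]$ and $\psi=150$ on $[2,\infty)$. For a drift $s$, consider the scalar problem
$$\dot x=s(x)+u,\quad u\in[0,1],\quad r(x,u)=(\psi(x)-1)u-\tfrac12u^2,\quad\alpha=1. \tag{12}$$
The reward is smooth, bounded, and strongly concave in $u$. The maximizer $u_*(x,p)$ is unique: it is $p+\psi(x)-1$ clipped to $[0,1]$.

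**Theorem 6.1 (Sharpness).** *In each of the cases **a** and **b** below, there are a drift $s$ and a policy $\pi_0$ for which PI on (12) is well defined, $\nabla v_i$ and $\pi_i$ converge at every point, and yet*
$$v_*(x)-\hat v(x)>5\qquad\forall x\in[-1,0].$$

**a.** *Given any positive sequence with $\sum_i1/L_i<\infty$, the drift is Lipschitz and $\pi_i$ is globally $L_i$-Lipschitz for all large $i$.*

**b.** *The drift and $\pi_0$ are $\mathrm C^\infty$, and the global Lipschitz constant of $\pi_i$ is $O(i\ln^3i)$.*

Now consider all discounted problems with Lipschitz data, compact $\mathcal U$, and bounded reward, and let $L_i\ge1$. Proposition 4.3b, Corollary 5.1 and Theorem 6.1a together give an exact answer:

> The bound $\mathrm{Lip}(\pi_i)\le L_i$ for all large $i$ forces $v_i\to v_*$ in every well-defined run if and only if $\sum_i1/L_i=\infty$.

**Remark 6.2.** The same examples show that the gradient bound in (R2) cannot be dropped. They also show that (9) is sharp for every $q$. Indeed, their policies increase from $0$ to $1$, so $\|d\pi_i/dx\|_{L^{q'}}\le L_i^{1/q}$, and hence $D_i^q=O(L_i)$ on every ball.

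## 7 Conclusions

Exact PI in CTS reaches the optimum without convergence of its value gradients, provided that the policies do not steepen too fast. For Lipschitz data, the admissible growth is characterized exactly by the divergence of $\sum_i1/L_i$. Two questions remain open here. For $\mathrm C^\infty$ data, our results locate the threshold only between $i\ln i$ and $i\ln^3i$. We also do not know whether the subsequence condition in (R2) can be removed.

# Appendices

## A Highlights and Related Works

**Exact PI.** The closest results are the two quoted in §1. Ehring et al. (2025) study smoothness of the iterates, invariant computational domains, and convergence for undiscounted input-affine problems. For such problems, with a positive definite cost that is quadratic in an unconstrained action, Meng et al. (2024, Theorem 4.4) state convergence to the viscosity solution without a compactness hypothesis. We do not use that statement. By Theorem 6.1, its analogue fails in the general framework.

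**Regularized PI.** Tang et al. (2023) and Cho and Kim (2026) obtain geometric convergence after introducing finite differences and artificial viscosity. Their limit is the solution of the semi-discrete equation. The factor in Corollary 5.3a has the same form as that of Cho and Kim, with $K_i$ in the role of the inverse mesh size. Gomes et al. (2026) treat viscous equations, and Lemma 3.1a is the counterpart of their Lemma 4.1.

**Techniques.** The proofs borrow several ideas:

- the test-function method for limits of schemes (Barles and Souganidis, 1991);
- the variational principle of Ekeland (1974) and the inequality of Glaeser (1963);
- the comparison of summable gains with non-summable steps (Zoutendijk, 1970);
- proximal aiming (Clarke et al., 1997);
- $L^1$ estimates under one-sided bounds (Lin and Tadmor, 2001).

The new step in Theorem 4.2 is to use the gain of one iteration to find a nearby state where the policy is almost greedy for the test function. Continuity of the closed loop then transfers this information, so no modulus of continuity for the gradients is needed.

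## B Proofs

We use the following form of Ekeland's principle.

**Lemma B.1.** *Let $g\in\mathrm C^1$ be nonnegative on the ball with center $x$ and radius $\rho$. Then some $y$ in this ball satisfies $\|\nabla g(y)\|\le g(x)/\rho$.*

*Proof.* For $\lambda>g(x)/\rho$, a minimizer of $g+\lambda\|\cdot-x\|$ over the ball is an interior point, so $\|\nabla g\|\le\lambda$ there. Let $\lambda\downarrow g(x)/\rho$ and use compactness. ∎

Along any trajectory, the chain rule gives
$$\mathfrak R_\eta+\gamma^\eta v_i(X_\eta)-v_i(X_0)=\int_0^\eta\gamma^t\big[h(X_t,U_t,\nabla v_i(X_t))-\alpha v_i(X_t)\big]dt\le\int_0^\eta\gamma^t\varepsilon_i(X_t)\,dt, \tag{B.1}$$
with equality when $U_t=\pi_i(X_t)$.

### B.1 Proofs in §3 Policy Iterations

**Proof of Lemma 3.1.** **a.** Let $u$ maximize $h(x,\cdot,p)$. For a row vector $e$ and $t>0$, put $u_t\doteq u_*(x,p+te)$. Adding the inequalities $h(x,u_t,p+te)\ge h(x,u,p+te)$ and $h(x,u,p)\ge h(x,u_t,p)$ gives
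$$e\,\big(f(x,u_t)-f(x,u)\big)\ge0.$$
Let $t\downarrow0$. Since $e$ is arbitrary, $f(x,u)=f(x,u_*(x,p))$. Both actions attain $H(x,p)$, so their rewards also agree.

**b.** Equation (5) gives $\varepsilon_i\ge0$. For the identity, subtract $\alpha v_{i+1}=r_{\pi_i}+\nabla v_{i+1}f_{\pi_i}$ from $H(\cdot,\nabla v_i)=r_{\pi_i}+\nabla v_if_{\pi_i}$.

**c.** Each $v_i(x)$ is a return, so $v_i\le v_*\le\bar v$. Under $\pi_i$, (B.1) and **b** give $v_i(X_0)\le\mathfrak R_\eta+\gamma^\eta\bar v$. The right side tends to $v_{i+1}(X_0)$ as $\eta\to\infty$. ∎

### B.2 Proofs in §4 Fundamental Properties

**Proof of Theorem 4.2.** We first prove (3). Let $\hat v-\varphi$ have a local minimum at $x_0\in\mathcal O$. After subtracting $\|x-x_0\|^2$ from $\varphi$ and adding a constant, we may assume that $\hat v-\varphi$ vanishes at $x_0$ and is positive on $\Omega\setminus\{x_0\}$. Here $\Omega$ is a ball centered at $x_0$ on which (R1) or (R2) holds. Put $p_0\doteq\nabla\varphi(x_0)$.

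*Inequality (3) under (R1).* Let $x_i$ minimize $v_i-\varphi$ over $\Omega$, with minimum $m_i$. The $m_i$ increase to a limit $m\le0$. For $j\le i$ we have $(v_j-\varphi)(x_i)\le m$. Hence any cluster point $\bar x$ of $\langle x_i\rangle$ satisfies $(v_j-\varphi)(\bar x)\le m$ for all $j$, and so $(\hat v-\varphi)(\bar x)\le m$. This forces $\bar x=x_0$ and $m=0$. Therefore
$$x_i\to x_0,\qquad v_i(x_i)\to\hat v(x_0).$$

Fix $\theta\in(0,1)$ smaller than half the radius of $\Omega$, and put $\rho_i\doteq\theta\,\delta_i(\Omega,\theta)\le\theta$. We have $\sum_i(m_{i+1}-m_i)<\infty$, whereas $\sum_i\rho_i=\infty$. Thus
$$m_{i+1}-m_i\le\theta\rho_i\quad\text{for infinitely many }i.$$
Choose such an $i$ so large that $x\doteq x_{i+1}$ satisfies $\|x-x_0\|<\theta$ and $|v_{i+1}(x)-\hat v(x_0)|<\theta$.

The function $g\doteq v_i-\varphi-m_i$ is nonnegative on $\Omega$. Since $v_i\le v_{i+1}$, it satisfies $g(x)\le m_{i+1}-m_i\le\theta\rho_i$. Lemma B.1 gives $y\in\Omega$ with
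$$\|y-x\|\le\rho_i<\delta_i(\Omega,\theta),\qquad\|\nabla v_i(y)-\nabla\varphi(y)\|\le\theta.$$
As $x$ is an interior minimizer, $\nabla v_{i+1}(x)=\nabla\varphi(x)$. Using (5), the definition of $\delta_i$, and Lemma 3.1a in turn, we obtain
$$\begin{aligned}\alpha v_{i+1}(x)&=r_{\pi_i}(x)+\nabla\varphi(x)f_{\pi_i}(x)\\&\ge r_{\pi_i}(y)+\nabla\varphi(x)f_{\pi_i}(y)-\theta\big(1+\|\nabla\varphi(x)\|\big)\\&=h\big(y,u_*(y,\nabla v_i(y)),\nabla\varphi(x)\big)-\theta\big(1+\|\nabla\varphi(x)\|\big).\end{aligned}$$
Now let $\theta\downarrow0$. Then $x,y\to x_0$ and $\nabla v_i(y)\to p_0$. Continuity of $h$ and $u_*$ yields $\alpha\hat v(x_0)\ge H(x_0,p_0)$.

*Inequality (3) under (R2).* The limit $\hat v$ is Lipschitz on $\Omega$. Moreover, $\nabla v_i\to\nabla\hat v$ and $\nabla w_i\to0$ in the weak-star topology of $L^\infty(\Omega)$. By Lemma 3.1a, the $f_{\pi_i}$ are uniformly bounded on $\Omega$, so a subsequence converges in $L^1(\Omega)$ to some $\bar f$. Along it, Lemma 3.1b gives
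$$\int_\Omega\varepsilon_i=\alpha\int_\Omega w_i-\int_\Omega\nabla w_i\,\bar f-\int_\Omega\nabla w_i\,(f_{\pi_i}-\bar f)\longrightarrow0.$$

Fix $u\in\mathcal U$. We have $h(\cdot,u,\nabla v_i)\le\alpha v_i+\varepsilon_i$, and $h$ is affine in $p$. Passing to the weak limit gives $h(\cdot,u,\nabla\hat v)\le\alpha\hat v$ a.e. on $\Omega$.

Let $\hat v^\kappa$ be the mollification of $\hat v$ at scale $\kappa$. Since $f(\cdot,u)$ and $r(\cdot,u)$ are uniformly continuous on $\Omega$ and $\nabla\hat v$ is bounded,
$$h(\cdot,u,\nabla\hat v^\kappa)\le\alpha\hat v^\kappa+o(1)\quad\text{as }\kappa\to0,$$
uniformly on the concentric ball of half the radius. Minimizers of $\hat v^\kappa-\varphi$ over that ball tend to $x_0$, so $\nabla\hat v^\kappa=\nabla\varphi$ at them for small $\kappa$. Hence $h(x_0,u,p_0)\le\alpha\hat v(x_0)$. Maximizing over $u$ gives (3).

*Inequality (4).* Let $\tilde v$ be the upper semicontinuous envelope of $\hat v$. We may assume that $\tilde v-\varphi$ has a strict maximum $0$ over a ball, attained at its center $x_0$. Choose $y_k\to x_0$ and indices $i_k$ with $v_{i_k}(y_k)\to\tilde v(x_0)$. Let $z_k$ maximize $v_{i_k}-\varphi$ over the ball. Then
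$$0\ge(\tilde v-\varphi)(z_k)\ge(v_{i_k}-\varphi)(z_k)\ge(v_{i_k}-\varphi)(y_k)\to0.$$
So $z_k\to x_0$ and $v_{i_k}(z_k)\to\tilde v(x_0)$. For large $k$, $\varepsilon_{i_k}\ge0$ gives $\alpha v_{i_k}(z_k)\le H(z_k,\nabla\varphi(z_k))$. Letting $k\to\infty$ proves (4). ∎

**Proof of Proposition 4.3.** **a.** Apply Lemma B.1 to $\bar v-v_i$. Since $0\le\bar v-v_i\le\bar v-v_1$, the quantity $\min_\Omega\|\nabla v_i\|$ is bounded in $i$. The equicontinuous subsequence is therefore uniformly bounded. By Lemma 3.1a, $(f_{\pi_i},r_{\pi_i})$ is equicontinuous along it, so $\delta_i(\Omega,\theta)$ does not tend to zero.

**b.** The map $(f_{\pi_i},r_{\pi_i})$ has the modulus of continuity $t\mapsto\omega(t)+CL_it$ on $\Omega$, where the modulus $\omega$ and the constant $C$ do not depend on $i$. Hence $\delta_i(\Omega,\theta)\ge c_\theta/(1+L_i)$ for some $c_\theta>0$. ∎

**Proof of Theorem 4.5.** Choose $\rho>0$ so that the compact set $N$ of points within distance $2\rho$ of $\{X_t:0\le t\le\eta\}$ lies in $\mathcal O$. Below, $C$ denotes constants independent of the integer $n$. Put $\tau\doteq\eta/n$, $t_k\doteq k\tau$, $\kappa\doteq\sqrt\tau$, and
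$$V(x)\doteq\min_{y\in N}\Big[\hat v(y)+\frac{\|x-y\|^2}{2\kappa}\Big].$$
For $x\in N$, any minimizer $y$ satisfies $\hat v(y)\le V(x)\le\hat v(x)$. It also satisfies $\|x-y\|\le C\sqrt\kappa$, because $\hat v$ is bounded on $N$.

Set $x_0\doteq X_0$. As long as $\|x_k-X_{t_k}\|\le\rho$, pick a minimizer $y_k$ for $V(x_k)$ and, if $k<n$, put
$$x_{k+1}\doteq x_k+\tau f(y_k,U_{t_k}).$$
The resulting polygons are uniformly Lipschitz, and $\max_k\|y_k-x_k\|\to0$ as $n\to\infty$. Any subsequential limit therefore solves (1) up to the limiting stopping time, and it equals $X$ by uniqueness. So the construction does not stop early for large $n$, and the polygons converge uniformly to $X$ on $[0,\eta]$.

For large $n$, each $y_k$ is interior to $N$. Apply (3) at $y_k$ with $\varphi=-\|x_k-\cdot\|^2/(2\kappa)$. With $p_k\doteq(x_k-y_k)^{\mathsf T}/\kappa$, this gives
$$h(y_k,U_{t_k},p_k)\le\alpha\hat v(y_k)\le\alpha V(x_k).$$
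Using $y_k$ as a competitor for $V(x_{k+1})$, we get
$$\begin{aligned}V(x_{k+1})&\le V(x_k)+\tau p_kf(y_k,U_{t_k})+C\tau^2/\kappa\\&\le(1+\alpha\tau)V(x_k)-\tau r(y_k,U_{t_k})+C\tau^{3/2}.\end{aligned}$$
Multiply by $\gamma^{t_{k+1}}$, use $\gamma^\tau(1+\alpha\tau)=1+O(\tau^2)$, and sum over $k$:
$$\gamma^\eta\hat v(y_n)+\sum_{k<n}\tau\gamma^{t_{k+1}}r(y_k,U_{t_k})\le\hat v(X_0)+C\sqrt\tau.$$
The sum tends to $\mathfrak R_\eta$, and $y_n\to X_\eta$. Lower semicontinuity of $\hat v$ now gives (8).

Finally, consider a trajectory with finite return that stays in $\mathcal O$ and meets (7). Since $\hat v\ge v_1$, taking the upper limit as $\eta\to\infty$ in (8) gives $\hat v(X_0)\ge\mathfrak R_\infty$. Together with $\hat v\le v_*$, this proves the pointwise statements in **a** and **b**. The last statement is Dini's theorem. ∎

**Proof of Theorem 4.6.** Let $\Omega'$ be a ball and $\Omega$ a larger concentric ball. Take a smooth $\chi\ge0$ that equals $1$ on $\Omega'$ and is supported in the interior of $\Omega$. Lemma 3.1b, integration by parts, and $w_i\ge0$ give
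$$\int_{\Omega'}\varepsilon_i\le\int_\Omega w_i\big(\alpha\chi+\nabla\chi\,f_{\pi_i}+\chi\operatorname{div}f_{\pi_i}\big)\le CD_i\|w_i\|_{L^q(\Omega)}.$$
Since $q\ge1$,
$$\sum_i\|w_i\|_{L^q(\Omega)}^q\le\int_\Omega(\bar v-v_1)^q<\infty.$$
By (9), $\liminf_iD_i\|w_i\|_{L^q(\Omega)}=0$. Hence $\liminf_i\int_{\Omega'}\varepsilon_i=0$ for every ball $\Omega'$.

Fix a continuous action, a horizon $\eta$, and a ball $E$. Let $\Phi_t$ be the flow of (1), and let $J(x)\doteq\mathfrak R_\eta+\gamma^\eta v_1(X_\eta)$ for the trajectory from $x$. The function $J$ is continuous. Choose $\Omega'$ containing $\Phi_t(E)$ for all $t\le\eta$. By Grönwall's inequality, the inverses of the maps $\Phi_t|_E$ are uniformly Lipschitz. Using $v_1\le v_i\le\hat v$ and (B.1), we obtain
$$\int_E(J-\hat v)^+\le\int_0^\eta\!\!\int_E\varepsilon_i(\Phi_t(x))\,dx\,dt\le C\int_{\Omega'}\varepsilon_i.$$

Thus $\hat v\ge J$ a.e. By continuity of $J$, the inequality holds at every Lebesgue point of $\hat v$. The set of these points has full measure and depends neither on the action nor on $\eta$. At such a point, let $\eta\to\infty$, use (7), and take the supremum over trajectories with finite return. This gives $\hat v\ge v_*$. ∎

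**Proof of Theorem 4.7.** Put $g_i(t)\doteq G_t-v_i(X_t)$. Then $g_{i+1}\le g_i$ and $w_i(X_t)=g_i(t)-g_{i+1}(t)$. From $\dot G_t=\alpha G_t-R_t$, $h\le H$, and (10),
$$\dot g_{i+1}\ge\alpha g_{i+1}-\varepsilon_{i+1}(X_t)\ge(\alpha+K_i)g_{i+1}-K_ig_i.$$
Integrating over $[t,T]$ gives
$$g_{i+1}(t)\le e^{-(\alpha+K_i)(T-t)}g_{i+1}(T)+K_i\int_t^Te^{-(\alpha+K_i)(\tau-t)}g_i(\tau)\,d\tau.$$
Suppose that $g_i(t)\le M_ie^{-\beta t}$ for all $t$, with $M_i\ge0$. Then $g_{i+1}(T)\le M_i$, and letting $T\to\infty$ yields
$$g_{i+1}(t)\le\frac{K_i}{K_i+\alpha+\beta}M_ie^{-\beta t}.$$
The theorem follows by induction from $M_1=M$, on taking $t=0$. ∎

### B.3 Proofs in §5 Case Studies

**Proof of Corollary 5.1.** In case **a**, $\gamma^tv_1(X_t)\to0$. In case **b**, a finite return forces $\liminf_t\|X_t\|=0$, and $v_1$ is continuous with $v_1(0)=0$. The last claim follows from Theorem 4.5b. ∎

**Proof of Proposition 5.2.** Fix $x\in\Omega$. By (5),
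$$\varepsilon_{i+1}(x)=h(x,\pi_{i+1}(x),\nabla v_{i+1}(x))-h(x,\pi_i(x),\nabla v_{i+1}(x)). \tag{B.2}$$

**a.** Add the nonnegative quantity $h(x,\pi_i,\nabla v_i)-h(x,\pi_{i+1},\nabla v_i)$ to (B.2). With Lemma 3.1a, this gives
$$\varepsilon_{i+1}\le\nabla w_i\,(f_{\pi_{i+1}}-f_{\pi_i})\le B\|\nabla w_i\|^2\quad\text{at }x.$$
The point $y\doteq x-\nabla w_i(x)^{\mathsf T}/\Lambda_i$ lies within distance $1$ of $x$. Taylor's formula gives
$$0\le w_i(y)\le w_i(x)-\|\nabla w_i(x)\|^2/(2\Lambda_i).$$
Combining the two bounds proves the claim.

**b.** Put $d\doteq\pi_{i+1}-\pi_i=\frac12\Gamma^{-1}F^{\mathsf T}\nabla w_i^{\mathsf T}$. Then (B.2) reads $\varepsilon_{i+1}=d^{\mathsf T}\Gamma d$, so it suffices to prove (11). Assume $d(x)\ne0$, and apply Lemma B.1 to $w_i$ with $\rho\doteq\|d(x)\|/(2\Lambda_i)\le1$. For the resulting point $y$,
$$\|d(x)\|\le\Lambda_i\rho+\|d(y)\|\le\tfrac12\|d(x)\|+Bw_i(x)/\rho.$$
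Rearranging gives (11). ∎

**Proof of Corollary 5.3.** For **a**, apply Theorem 4.7 to every trajectory with finite return, with $\beta=0$ and $M=\bar v-\inf v_1$. For **b**, note that $G_t\le0$ and $|v_1(X_t)|=O(e^{-\beta t})$, and apply Theorem 4.7 to the optimal trajectory. ∎

### B.4 Proofs in §6 Examples

Let $\mathcal S$ be the class of $\frac12$-Lipschitz drifts $s:\mathbb R\to[0,\frac12]$ whose zero set is $(-\infty,z]$ for some $z\in[0,\frac12)$. For $s\in\mathcal S$, call $\pi$ a *ramp with foot $a$* if it is Lipschitz and nondecreasing and, for some $z<a<b\le1$,
$$\pi=0\text{ on }(-\infty,a],\qquad\pi=1\text{ on }[b,\infty),\qquad\int_a^b\frac{dx}{s(x)}\le2\ln2.$$

**Lemma B.2.** *Let $s\in\mathcal S$, and let $\pi$ be a ramp with foot $a$. Its VF $v$ in (12) is bounded and $\mathrm C^1$. It vanishes on $(-\infty,z]$ and lies in $[3,150]$ on $[a,\infty)$.*

*The greedy policy for $v$ is a ramp that equals $1$ on $[a,\infty)$. Its foot $a'$ is the unique point of $(z,a)$ with*
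$$\int_{a'}^a\frac{dx}{s(x)}=\ln\frac{v(a)}{s(a')}, \tag{B.3}$$
*and its Lipschitz constant is at most $6/s(a')$.*

*Proof.* Rewards lie in $[-\frac32,150]$, and hence so does $v$. A state $x\le z$ rests with zero reward. From $x\ge a$, the state enters $[2,\infty)$ within time $2\ln2+2$ and earns the reward $148.5$ thereafter. So $v(x)\ge148.5/(4e^2)-\frac32>3$.

On $(z,\infty)$, the speed $s+\pi$ is positive and continuous. Hence $v$ is $\mathrm C^1$ there, and $p\doteq v'$ satisfies
$$(s+\pi)\,p=v-r_\pi.$$

On $[a,\infty)$, the bound $r_\pi\le\psi\pi$ gives $(s+\pi)(p+\psi)\ge v\ge3$. Since $s+\pi\le\frac32$, we get $p+\psi\ge2$, so the greedy action is $1$.

On $(z,a]$, we have $v(x)=v(a)\exp(-\int_x^a1/s)$ and $p=v/s$. Therefore
$$(\ln p)'=\frac{1-s'}s\in\Big[\frac1{2s},\frac3{2s}\Big]\quad\text{a.e.} \tag{B.4}$$
Since $s(x)\le(x-z)/2$, the integral $\int_z^a1/s$ diverges. Thus $v$ and $p$ tend to $0$ as $x\downarrow z$, and $v\in\mathrm C^1(\mathbb R)$.

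By (B.4), $p$ increases strictly on $(z,a]$ from $0$ to $p(a)\ge6$. Define $a'<b'<a$ by $p(a')=1$ and $p(b')=2$. The first equation is equivalent to (B.3). The greedy policy is $0$ on $(-\infty,a']$, equals $p-1$ on $[a',b']$, and is $1$ on $[b',\infty)$.

Integrating (B.4) gives $\int_{a'}^{b'}1/s\le2\ln2$, so this policy is a ramp. As $|(\ln s)'|\le1/(2s)$, we have $s\ge s(a')/2$ on $[a',b']$. There, (B.4) gives $p'\le3/s\le6/s(a')$ a.e. ∎

**Proof of Theorem 6.1.** Let $s\in\mathcal S$ and let $\pi_0$ be a ramp. By Lemma B.2, the run is well defined and each $\pi_i$ is a ramp, with foot $a_i$ say. By (B.3), $\int_{a_i}^{a_{i-1}}1/s\ge\ln6$, so $a_i\downarrow z$.

For $x\le z$, we have $\pi_i(x)=v_i(x)=\nabla v_i(x)=0$ for all $i$. Near any $x>z$, $\pi_i$ and $v_i$ eventually coincide with the constant policy $1$ and its VF. So the policies and gradients converge at every point.

On $[-1,0]$ we have $\hat v=0$. From such a state, the constant action $1$ reaches $[2,\infty)$ within time $3$. Hence $v_*\ge148.5e^{-3}-\frac32>5$ there. It remains to choose $s$ and $\pi_0$.

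**a.** Take $N$ with $\sum_{j\ge N}1/L_j<1/144$, and put
$$\sigma_i\doteq6\sum_{j\ge N}\frac{2^{-|i-j|}}{L_j},\qquad i\ge0.$$
Then $\sum_i\sigma_i<\frac18$ and $\frac12\le\sigma_i/\sigma_{i-1}\le2$. Also, $\sigma_i\ge6/L_i$ for $i\ge N$.

We build $s$ from right to left so that $s(a_i)=\sigma_i$ and $a_{i-1}-a_i\le2(\sigma_{i-1}+\sigma_i)$. Set $a_0\doteq\frac12$ and $s\doteq\sigma_0$ on $[a_0,\infty)$. Let $\pi_0$ rise linearly from $0$ to $1$ on $[a_0,a_0+\sigma_0]$.

Suppose that $s$ has been built on $[a_{i-1},\infty)$ and that $a_{i-1}$ is the foot of $\pi_{i-1}$ for every extension of $s$ in $\mathcal S$. Such an extension exists: continue $s$ down to zero with slope $\frac12$, which is possible within $(0,\frac12)$ because $4\sum_j\sigma_j<\frac12$. States never move to the left, so the iterates on $[a_{i-1},\infty)$ do not depend on the extension. In particular, $V_i\doteq v_i(a_{i-1})\in[3,150]$ is already determined. Put
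$$\mu_i\doteq\big(\sigma_{i-1}^2\sigma_i^3/V_i\big)^{1/4}.$$
The bounds on $\sigma_i$, $\sigma_i/\sigma_{i-1}$ and $V_i$ give $\mu_i<\min\{\sigma_{i-1},\sigma_i\}$.

Moving left from $a_{i-1}$, let $s$ fall linearly from $\sigma_{i-1}$ to $\mu_i$ and then rise linearly to $\sigma_i$, both at rate $\frac12$. Call the endpoint $a_i$. Then $a_{i-1}-a_i\le2(\sigma_{i-1}+\sigma_i)$, and
$$\int_{a_i}^{a_{i-1}}\frac{dx}{s(x)}=2\ln\frac{\sigma_{i-1}}{\mu_i}+2\ln\frac{\sigma_i}{\mu_i}=\ln\frac{V_i}{\sigma_i}.$$
By (B.3), $a_i$ is the foot of $\pi_i$ for every extension. This completes the induction.

Finally, let $z\doteq\lim_ia_i\ge\frac12-4\sum_j\sigma_j>0$, and set $s\doteq0$ on $(-\infty,z]$. Since $\sigma_i\to0$, we have $s\in\mathcal S$. By Lemma B.2, the Lipschitz constant of $\pi_i$ is at most $6/\sigma_i\le L_i$ for $i\ge N$.

**b.** Take $s(x)\doteq\frac12e^{-1/x}$ for $x>0$ and $s(x)\doteq0$ otherwise. This drift is $\mathrm C^\infty$ and belongs to $\mathcal S$, with $z=0$. Let $\pi_0$ be a $\mathrm C^\infty$ ramp with foot $\frac12$, and put $\lambda_i\doteq1/a_i\ge2$. Summing (B.3) gives
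$$2\int_{a_i}^{1/2}e^{1/x}\,dx\le i(\lambda_i+\ln300)\le4i\lambda_i.$$
Since $-(x^2e^{1/x})'\le e^{1/x}$, the integral is at least $e^{\lambda_i}/\lambda_i^2-e^2/4$. Hence $e^{\lambda_i}\le3i\lambda_i^3$, which implies $\lambda_i=O(\ln i)$. By Lemma B.2, the Lipschitz constant of $\pi_i$ is at most $12e^{\lambda_i}=O(i\ln^3i)$. ∎
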